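# The Price of Ambient Curvature for Riemannian Frank–Wolfe on Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a quadratic error bound, short-step Riemannian Frank–Wolfe converges at the rate $O(T^{-p/(p-1)})$ on $(\alpha,p)$ double-geodesically uniformly convex sets. For diameter $D$ and sectional curvature at least $-\kappa^2$, the known constant is exponential in $\kappa D$. We determine the true dependence over Hadamard manifolds of unrestricted dimension. We assume that $\alpha$ is small, $\kappa D$ is large, the error bound holds on the initial sublevel set, and the objective has a fixed condition number of at least $12$. The worst-case error is then $\Theta(1/T)$, as on a general convex set, until $T$ is of order $(\kappa D/\alpha)^2$. For $p>2$ it next decays with the exponent $(p-1)/(p-2)$, until $T$ is of order $(\kappa D)^{2p-2}/\alpha^2$. The optimal curvature factor in the $T^{-p/(p-1)}$ bound is $\Theta((\kappa D)^{2/(p-1)})$, and no rate faster than $1/T$ holds uniformly in the curvature. The lower bound covers every method that calls the oracle with the current gradient, moves within the geodesic hull of its starting point and the answers, and stays in the initial sublevel set. The hard instances depend on $T$ and have variable curvature and dimension $O(T)$.

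## 1. Introduction

Uniform convexity of the feasible set accelerates the Frank–Wolfe method. In Euclidean space, a modulus of power $p$ and a quadratic error bound improve the rate from $1/T$ to $T^{-p/(p-1)}$ [5, 11]. Nguyen [13] extended this result to Riemannian Frank–Wolfe (RFW) over a class of sets denoted by $\mathrm{DGUC}_p(\alpha)$. If the sectional curvature is at least $-\kappa^2$, the asymptotic estimate of [13, Section 6] takes the form

$$
f(x_T)-f^\star\;\lesssim\;\mathcal K\cdot LD^2\Big(\frac{L\mu^2}{\alpha^2}\Big)^{\frac1{p-1}}T^{-\frac p{p-1}},
\qquad
\mathcal K=\Big(\frac{\sinh\kappa D}{\kappa D}\Big)^{\frac2{p-1}}.
\tag{1}
$$

Here $L$ is the smoothness constant and $\mu$ is the error-bound constant. The same paper shows that the exponent is attained for $p>3$ on a small subset of the hyperbolic plane.

That example has $\kappa D\ll1$, so it does not test the factor $\mathcal K$. When $\kappa D$ is large, (1) improves on the classical bound $LD^2/T$ only after exponentially many iterations. This raises two questions. Does ambient curvature really delay the acceleration? If it does, for how long?

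We answer both over the class of Hadamard manifolds with curvature at least $-\kappa^2$. Set

$$
T_1:=\frac{(\kappa D)^2}{\alpha^2},\qquad T_2:=\frac{(\kappa D)^{2p-2}}{\alpha^2}.
$$

Let $W(T)$ be the worst-case error of short-step RFW after $T$ iterations, in any dimension, when the error bound holds on the initial sublevel set. For small $\alpha$, large $\kappa D$, fixed $L\mu^2\ge12$, and $1\le T\le cT_2$, we prove

$$
W(T)\;\asymp\;LD^2\cdot
\begin{cases}
T^{-1}, & T\le T_1,\\[1mm]
T_1^{\frac1{p-2}}\,T^{-\frac{p-1}{p-2}}, & T\ge T_1.
\end{cases}
\tag{2}
$$

The constant $c\in(0,1)$ depends only on $p$. For $p=2$, only the first line occurs. Thus curvature can remove the entire benefit of uniform convexity for order $(\kappa D)^2$ iterations, even when $\alpha$ is a fixed constant.

The lower bound rests on a phenomenon with no Euclidean counterpart. We place a flat cone, similar to an orthant, inside a manifold whose curvature becomes negative just outside the cone. A thin collar around the cone suffices to make it uniformly convex near its tip. The oracle, however, returns only points far from the tip, much as it would on a simplex. Many such points are needed before their hull approaches the tip.

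**Contributions.**

1. We replace the exponential loss in the scaling inequality by a linear one. This gives the upper bound in (2). For $p>2$ it also gives a bound free of $\kappa$ once $T\ge T_2$.

2. We construct smooth Hadamard manifolds and sets in $\mathrm{DGUC}_p(\alpha)$, of diameter exactly $D$, that give the lower bound in (2). This is the main result. It covers every $p\ge2$, every non-increasing step rule, and fully corrective steps. Under an additional logarithmic condition, it covers arbitrary steps in $[0,1]$.

3. In the same parameter range, we show that the best possible $\mathcal K$ in a bound of the form (1), valid for all $T$, has order $(\kappa D)^{2/(p-1)}$. Without a lower curvature bound, the worst-case rate is $\Theta(1/T)$, even for $p=2$.

**Related work and positioning.**

*Riemannian projection-free optimization.* RFW is due to Weber and Sra [17]. Scieur et al. [16] introduced double-geodesic strong convexity and Riemannian scaling inequalities. The closest work is [13], whose problem class and step rule we use. Its scaling inequality comes from a perturbation at the oracle point. We perturb near the current iterate instead, and then follow the descent argument of [5, 11, 13].

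*Euclidean lower bounds.* The Frank–Wolfe exponent is sharp for $p=2$ [7] and for $p\ge3$ [8]. Grimmer and Liu [6] and Pokutta [15] treat unrestricted linear-oracle methods. For strongly convex objectives, [15] obtains the optimal exponent $(p+2)/(p-1)$. It also proves an $\Omega(T^{-2})$ bound for fully corrective Frank–Wolfe on strongly convex sets. These results concern flat space, where the upper bound of [11] rules out (2). Our separation argument is a curved version of the simplex argument of Jaggi [10] and Lan [12].

*Lower bounds caused by curvature.* Negative curvature is known to increase the gradient complexity of geodesically convex optimization [3, 4, 9]. Those results hide the minimizer from the algorithm. Our objective is an explicit function of the distance to one point, and the obstruction lies in the linear oracle.

*Convexity in negative curvature.* The idea that a slowly varying neighborhood of a convex set remains convex goes back to Anderson [1] and was developed by Bowditch [2]. We use it for collars of arbitrarily small width around a flat core.

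Section 2 fixes the setting, and Section 3 proves the upper bound. Sections 4 and 5 construct the manifold and the feasible set. Section 6 analyzes the oracle and proves (2). Section 7 discusses what remains open.

## 2. Preliminaries and problem setting

### 2.1 The problem class

A Hadamard manifold is complete, simply connected, and of nonpositive sectional curvature. All manifolds are smooth and finite-dimensional, geodesics have unit speed, and balls are closed.

Let $p\ge2$, and let $\mathcal C$ be a compact geodesically convex set of diameter $D>0$. A *chord* is a geodesic with both endpoints in $\mathcal C$. Following [13], we write $\mathcal C\in\mathrm{DGUC}_p(\alpha)$ if every chord $\gamma:[0,\ell]\to\mathcal C$ satisfies

$$
B\big(\gamma(s),\ \alpha D^{1-p}\ell^{p-2}s(\ell-s)\big)\subseteq\mathcal C,\qquad 0\le s\le\ell.
\tag{3}
$$

Applying (3) at the midpoint of a longest chord gives $\alpha\le2$.

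**Definition 2.1 (Instances).** The class $\mathcal P=\mathcal P(p,\alpha,D,\kappa,L,\mu)$ consists of all $(\mathcal M,\mathcal C,f,x_0)$ such that:

- $\mathcal M$ is a Hadamard manifold with $\operatorname{Sec}\ge-\kappa^2$;
- $\mathcal C\in\mathrm{DGUC}_p(\alpha)$ has diameter $D$ and contains $x_0$;
- $f$ is differentiable and geodesically convex, and for all $x,y\in\mathcal C$,
$$
f(y)\le f(x)+\langle\nabla f(x),\operatorname{Log}_xy\rangle_x+\tfrac L2d(x,y)^2;
\tag{4}
$$
- $d(x,X^\star)\le\mu\,(f(x)-f^\star)^{1/2}$ for all $x\in\mathcal C$ with $f(x)\le f(x_0)$.

Here $f^\star$ is the minimum of $f$ over $\mathcal C$, and $X^\star$ is the set of minimizers.

### 2.2 The oracle and the methods

At an iterate $x_t$, the oracle returns any point

$$
v_t\in\operatorname*{arg\,max}_{z\in\mathcal C}\ \langle-\nabla f(x_t),\operatorname{Log}_{x_t}z\rangle_{x_t}.
\tag{5}
$$

Let $g_t$ be the maximum value, $r_t:=d(x_t,v_t)$, and $h_t:=f(x_t)-f^\star$. Short-step RFW sets

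$$
x_{t+1}=\operatorname{Exp}_{x_t}(\eta_t\operatorname{Log}_{x_t}v_t),\qquad \eta_t=\min\{1,\ g_t/(Lr_t^2)\},
$$

and stays at $x_t$ if $g_t=0$. We write $W(T)$ for the supremum of $h_T$ over $\mathcal P$ and over all oracle choices.

**Definition 2.2 (Hull sequences).** A sequence $(x_t)$ with answers (5) is a *hull sequence* if each $x_t$ lies in the closed geodesically convex hull of $x_0,v_0,\dots,v_{t-1}$. It is *confined* if $f(x_t)\le f(x_0)$ for all $t$.

RFW with any steps $\eta_t\in[0,1]$ produces a hull sequence. Short steps, exact or backtracking line search, and full minimization over the current hull produce confined ones.

### 2.3 Comparison estimates

We use the following standard facts on a Hadamard manifold with $\operatorname{Sec}\ge-\kappa^2$; see [14].

**(H1)** Each map $\operatorname{Log}_x$ is $1$-Lipschitz. Along geodesics, $(d(\cdot,c)^2)''\ge2$. The distance between two affinely parametrized geodesics is convex.

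**(H2)** We have $\|(D\operatorname{Exp}_x)_\xi\|\le\sinh(\kappa\|\xi\|)/(\kappa\|\xi\|)$. The Hessian of $d=d(\cdot,c)$ is at most $\kappa\coth(\kappa d)\le\kappa+1/d$. If two geodesics of length $s$ leave a point at angle $\psi$, the distance $\ell$ between their endpoints satisfies $\sinh(\kappa\ell/2)\le\sinh(\kappa s)\sin(\psi/2)$.

**(H3)** Suppose that $\operatorname{Sec}\le-k^2$ along the last $s$ units of the geodesic from $c$ to $z$. Then the Hessian of $d(\cdot,c)$ at $z$ is at least $k\tanh(ks)$ in directions orthogonal to that geodesic. This is Riccati comparison, started from a nonnegative shape operator.

## 3. Polynomial scaling and the upper bound

### 3.1 Perturbation near the base point

**Lemma 3.1 (Scaling with linear loss).** *Let $\mathcal M$ and $\mathcal C$ be as in Definition 2.1. Let $x\in\mathcal C$, let $v$ maximize $\langle w,\operatorname{Log}_x\cdot\rangle_x$ over $\mathcal C$, and put $r=d(x,v)$. Then*

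$$
\langle w,\operatorname{Log}_xv\rangle_x\ \ge\ \frac{\alpha D^{1-p}r^p}{8(1+\kappa r)}\,\|w\|_x.
$$

*Proof.* Assume $\|w\|_x=1$, and set

$$
\xi=\operatorname{Log}_xv,\qquad \Delta=\alpha D^{1-p}r^p\le2r,\qquad \lambda=\frac1{2(1+\kappa r)},\qquad b=\frac{\lambda\Delta}4.
$$

Every vector on the segment from $\lambda\xi$ to $\lambda\xi+bw$ has norm at most $\frac32\lambda r$, and $\frac32\kappa\lambda r\le\frac34$. By (H2), the image of this segment under $\operatorname{Exp}_x$ has length at most $2b\le\lambda(1-\lambda)\Delta$. Its endpoint therefore lies in $\mathcal C$ by (3). Optimality of $v$ gives $\langle w,\xi\rangle_x\ge\lambda\langle w,\xi\rangle_x+b$, so $\langle w,\xi\rangle_x\ge b$. ∎

### 3.2 The short-step rate

**Theorem 3.2 (Upper bound).** *Let $q=\max\{1,L\mu^2\}$. On every instance in $\mathcal P$ and for every $T\ge1$, short-step RFW satisfies*

$$
\frac{h_T}{LD^2}\le\min\bigg\{\frac2T,\ C_p\Big(\frac{q(1+\kappa D)^2}{\alpha^2T^p}\Big)^{\frac1{p-1}}\bigg\}.
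\tag{6}
$$

*If $p>2$, it also satisfies*

$$
\frac{h_T}{LD^2}\le C_p\Big(\frac{q}{\alpha^2T^p}\Big)^{\frac1{p-1}}+C_p\Big(\frac{q\,T_1}{T^{p-1}}\Big)^{\frac1{p-2}}.
\tag{7}
$$

*The constant $C_p$ depends only on $p$.*

*Proof.* Put $e_t=h_t/(LD^2)$, $\hat g_t=g_t/(LD^2)$ and $\hat r_t=r_t/D$. We may assume $e_T>0$. Convexity gives $\hat g_t\ge e_t$. The short step minimizes the upper model (4), so

$$
e_{t+1}\le(1-\eta)e_t+\eta^2/2\qquad\text{for all }\eta\in[0,1].
$$

Hence $(e_t)$ is non-increasing, $e_1\le\frac12$, and $e_t\le2/(t+2)$ for $t\ge1$ by induction. A full step at least halves $e_t$. Any other step decreases it by at least $\hat g_t^2/(2\hat r_t^2)$.

Suppose that a step which is not full satisfies

$$
\hat g_t\ge b\,e_t^{1/2}\,\hat r_t^{\,m}
\tag{8}
$$

for some $m>1$ and $b>0$. Then $(\hat g_t/\hat r_t)^m\ge b\,e_t^{m-1/2}$, so $e_{t+1}\le e_t-\frac12b^{2/m}e_t^{2-1/m}$. The step therefore increases $e_t^{-(m-1)/m}$ by at least $\frac{m-1}{2m}b^{2/m}$. After $j$ such steps, the normalized error is at most $C_m(b^2j^m)^{-1/(m-1)}$.

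Convexity and the error bound give $\|\nabla f(x_t)\|\ge h_t^{1/2}/\mu$. Let $a=\alpha/(16\sqrt q)\le1$. By Lemma 3.1, inequality (8) holds with

- $(m,b)=(p,\ a/(1+\kappa D))$ at every step;
- $(m,b)=(p,\ a)$ if $\kappa r_t\le1$;
- $(m,b)=(p-1,\ a/(\kappa D))$ if $\kappa r_t>1$.

For (6), divide the steps $1,\dots,T-1$ into full steps and other steps. For (7), divide the other steps further according to whether $\kappa r_t\le1$. In each case some group has at least $(T-1)/3$ members. If it is the group of full steps, then $e_T\le2^{-(T-1)/3}\le C_p(a^2T^p)^{-1/(p-1)}$. Otherwise the preceding estimate applies. ∎

## 4. A flat cone in a curved manifold

On $\mathbb R^n$ we write $a\cdot b$ and $|a|$ for the Euclidean product and norm, and $\partial$ and $\partial^2$ for the Euclidean gradient and Hessian. The coordinatewise positive and negative parts of $z$ are $z^+$ and $z^-$, so $z=z^+-z^-$. Inequalities between vectors are coordinatewise.

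### 4.1 The cone

Write $z=(z_0,z_\perp)\in\mathbb R\times\mathbb R^{n-1}$, and let $o$ be the origin. Define

$$
K:=\{z:\ |z_\perp^-|\le2z_0\}.
$$

This closed convex cone contains the orthant $\mathbb R^n_+$ and the round cone $\{|z_\perp|\le2z_0\}$. For $y,z\in K$,

$$
|z|\le\sqrt5\,|z^+|,\qquad |y-z|\le6\,|y+z|.
\tag{9}
$$

The first inequality follows from $|z^-|\le2z_0\le2|z^+|$. For the second, $z^+\le(y+z)^++y^-$ gives

$$
|z|\le|y+z|+|y^-|+|z^-|\le|y+z|+2(y_0+z_0)\le3|y+z|.
$$

The same bound holds for $|y|$.

### 4.2 The metric

**Proposition 4.1 (Ambient manifold).** *For every $\varepsilon\in(0,\frac12]$ there are an open convex set $\mathcal M\supset K$, a smooth function $u\ge0$ on $\mathcal M$, and a function $\varphi:\mathcal M\to\mathbb R$ with the following properties for the metric $\mathsf g=e^{2u}|dz|^2$.*

1. *$(\mathcal M,\mathsf g)$ is a Hadamard manifold with $-9\le\operatorname{Sec}\le-\tanh^2\varphi^+$.*
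2. *$\varphi$ is geodesically convex and $1$-Lipschitz. The function $S:=\sinh\varphi^+$ is smooth on $\{S>0\}$ and satisfies $\operatorname{Hess}S\ge S\,\mathsf g$ there.*
3. *On $K$ we have $u=0$ and $\varphi(z)\le-\inf_{y\notin K}|z-y|$. Everywhere, $d(z,K)\le\varphi^+(z)+2\varepsilon$.*
4. *$\partial u\le0$. Where $\varphi\le\frac12$, we have $2u\le(\varphi^++\varepsilon)^2$ and $|\partial u|\le2(\varphi^++\varepsilon)$.*

*Proof.* Mollify the Euclidean distance to $K$ with a kernel of radius $\varepsilon/4$, and let $K_\varepsilon$ be the $\varepsilon/2$-sublevel set of the result. This set is convex, contains $K$, and lies within distance $\varepsilon$ of $K$. Its boundary is smooth, because the level exceeds the infimum of a smooth convex function.

Let $b$ be the signed Euclidean distance to $K_\varepsilon$, negative inside. It is convex. On $\{b>0\}$ it is smooth, with unit gradient $\nu$ and $0\le\partial^2b\le1/b$. The vector $\nu$ is an outer normal of a convex set containing $\mathbb R^n_+$, so $\nu\le0$.

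Choose a smooth function $\chi$ with $0\le\chi'\le3$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$
k(s)=\chi(s/\varepsilon)\tanh s,\qquad U(s)=\int_0^sk.
$$

Then $0\le k(s)\le\min\{1,s^+\}$ and $0\le k'\le4$. Define $\mathcal M$, $\sigma$, $u$ and $\varphi$ by

$$
\mathcal M=\Big\{b<\int_0^\infty e^{-U}\Big\},\qquad b(z)=\int_0^{\sigma(z)}e^{-U},\qquad u=U(\sigma),\qquad\varphi=\sigma-\varepsilon.
$$

The metric is smooth, and it is Euclidean on $\{\sigma<\varepsilon/2\}$. The function $\sigma$ is $1$-Lipschitz for $\mathsf g$ and tends to infinity at the boundary of $\mathcal M$. Since $\mathsf g$ also dominates the Euclidean metric, it is complete.

On $\{\sigma>0\}$, with $k$ and $k'$ evaluated at $\sigma$,

$$
\partial\sigma=e^u\nu,\qquad \partial u=ke^u\nu,\qquad \partial^2u=(k'+k^2)e^{2u}\,\nu\otimes\nu+ke^u\,\partial^2b.
$$

For a Euclidean orthonormal pair $X,Y$, the conformal change formula is

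$$
-e^{2u}\operatorname{Sec}(X,Y)=\partial^2u(X,X)+\partial^2u(Y,Y)+|\partial u|^2-(\partial u\cdot X)^2-(\partial u\cdot Y)^2.
$$

It gives

$$
-\operatorname{Sec}(X,Y)=k^2+k'\big[(\nu\cdot X)^2+(\nu\cdot Y)^2\big]+ke^{-u}\big[\partial^2b(X,X)+\partial^2b(Y,Y)\big].
$$

Since $b\ge\sigma e^{-u}$, we have $ke^{-u}/b\le1$. The right-hand side therefore lies in $[k^2,7]$. As $k\ge\tanh\varphi^+$, this proves (1).

The conformal formula for Hessians gives, on $\{\sigma>0\}$,

$$
\operatorname{Hess}\sigma=e^u\partial^2b+k(\mathsf g-d\sigma^2)\ \ge\ k(\mathsf g-d\sigma^2).
$$

Thus $\sigma$ is convex there. It is also convex on the flat set $\{\sigma<\varepsilon/2\}$, where it equals $b$. Where $\varphi>0$,

$$
\operatorname{Hess}S\ge\sinh\varphi\,d\varphi^2+\cosh\varphi\tanh\varphi\,(\mathsf g-d\varphi^2)=S\,\mathsf g.
$$

This proves (2).

The Euclidean segment from $z$ to its projection on $K_\varepsilon$ has $\mathsf g$-length $\sigma^+\le\varphi^++\varepsilon$. A further segment of length at most $\varepsilon$ reaches $K$. Together with $K\subset K_\varepsilon$, this proves (3). Property (4) follows from $\partial u=ke^u\nu$ and $k\le\sigma^+$. ∎

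We write $\rho:=d(\cdot,o)$. Always $d(y,z)\ge|y-z|$, with equality on $K$, where geodesics are Euclidean segments. The geodesic equation of $\mathsf g$ at unit speed is

$$
(e^{2u}\gamma')'=\partial u.
\tag{10}
$$

If $m\ge0$, then $e^{2u}\,m\cdot\gamma'$ is non-increasing by (10) and property (4). Hence $m\cdot\gamma$ attains its minimum at an endpoint, and

$$
\{z\in\mathcal M:\ m\cdot z\ge c\}\ \text{ is geodesically convex for all } m\ge0,\ c\in\mathbb R.
\tag{11}
$$

### 4.3 Convex collars

Call $G$ a *weight* if it is a nonnegative linear combination of functions $\cosh(b\,d(\cdot,a))$ with $a\in\mathcal M$ and $0<b\le\frac1{10}$.

**Lemma 4.2 (Collars).** *Let $\gamma:[0,\ell]\to\mathcal M$ be a geodesic. Then*

$$
S(\gamma(s))\le S(\gamma(0))\,e^{-s}+S(\gamma(\ell))\,e^{s-\ell}.
\tag{12}
$$

*If $G$ is a weight and $S\le G$ at both endpoints, then*

$$
S(\gamma(s))\le J(s)\,G(\gamma(s)),\qquad J(s):=\frac{\cosh(s/2-\ell/4)}{\cosh(\ell/4)}\le1.
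\tag{13}
$$

*In particular, $\{S\le G\}$ is closed and geodesically convex.*

*Proof.* Suppose that $E\ge0$ satisfies $E''\le E$, and that $S\circ\gamma\le E$ at both endpoints. At a positive interior maximum of $S\circ\gamma-E$ we would have $S>0$, and hence $(S\circ\gamma-E)''\ge S\circ\gamma-E>0$. This is impossible, so $S\circ\gamma\le E$ throughout. Taking $E$ to be the right-hand side of (12) proves (12).

By (H2) with $\kappa=3$, the Hessian of $\cosh(b\,d(\cdot,a))$ is at most $3b+b^2$ times the function. Along $\gamma$, a weight therefore satisfies $|G'|\le G/10$ and $G''\le2G/5$. Also $|J'|\le J/2$ and $J''=J/4$. Thus $E=JG$ satisfies $E''\le(\frac25+\frac1{10}+\frac14)E\le E$, which proves (13). ∎

## 5. Power geometry of the hard family

### 5.1 Parameters and definition

We fix the following absolute constants, which we have not optimized:

$$
b_1=10^{-6},\qquad b_2=\frac1{400},\qquad \theta=\frac{b_2}8,\qquad s_0=\frac{b_1}4,
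$$

$$
k_0=\tanh s_0,\qquad k_1=k_0\tanh(k_0s_0),\qquad c_*=\frac{k_1s_0}2,\qquad A=\frac{10}{\theta c_*}.
$$

Let $R_0$ be an integer such that every $R\ge R_0$ satisfies $R>16A$, $R\ge12/b_1$ and $4Re^{-b_2R}\le1$.

The family has three parameters: a radius $R\ge R_0$, an integer $N\ge R^2$, and a length $D_0\ge2AR$. Set

$$
R_1=AR,\qquad \delta=\frac{R}{12\sqrt N}\le\frac1{12},\qquad \tau=b_1\delta,\qquad \varepsilon=\frac{\tau}{R_1},\qquad n=\big\lceil(R_1/\tau)^2\big\rceil.
$$

Then $n=O(N)$. Let $\mathcal M$ be the manifold of Proposition 4.1 for these values of $n$ and $\varepsilon$. Define

$$
G:=\tau\big[\cosh(b_1\rho)+e^{-b_2R}\cosh(b_2\rho)\big],\qquad \Psi:=\operatorname{arsinh}G.
$$

The feasible set is $\mathcal C:=\mathcal C_0\cap\mathcal C_1$, where

$$
\mathcal C_0:=\{S\le G\}=\{\varphi\le\Psi\},\qquad
\mathcal C_1:=\bigcap_{e\in\mathbb R^{n-1},\,|e|=1}B\big(D_0(1,e),\ \sqrt2D_0+2R_1\big).
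$$

The first term of $G$ supplies uniform convexity near $o$. The second widens the collar beyond radius $R$, which will attract the oracle. The set $\mathcal C_1$ fixes the diameter.

The function $\Psi$ is $b_2$-Lipschitz and $\Psi(o)\le2\tau$. Hence

$$
S(z)\le2\tau e^{b_2\rho(z)},\qquad d(z,K)\le1+b_2\rho(z)\qquad(z\in\mathcal C_0).
\tag{14}
$$

The centers $D_0(1,e)$ lie in $K$. It follows that $\mathcal C_1\supset B(o,2R_1)$, and that $\mathcal C$ contains both $o$ and $(D_0,0)$. Thus $\mathcal C$ is compact and geodesically convex, and its diameter $D'$ satisfies

$$
D_0\le D'\le5D_0.
$$

### 5.2 Two properties of the feasible set

The first property says that no long chord has its middle near the tip. This is what allows the collar to be thin there.

**Lemma 5.1 (Chords avoid the tip).** *If $\gamma:[0,\ell]\to\mathcal C_0$ is a geodesic and $s\le\ell/2$, then $s\le14\,(1+\rho(\gamma(s)))$.*

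*Proof.* We may assume $\rho(\gamma(s))\le s$. Then $\rho\le2s$ at $\gamma(0)$ and at $\gamma(2s)$. Apply (12) on $[0,2s]$ and use (14). At the points $\gamma(s/2)$ and $\gamma(3s/2)$ we obtain

$$
S\le4\tau e^{2b_2s-s/2}\le4\tau.
$$

These two points are therefore within distance $1$ of points $y,z\in K$. By (H1), the midpoint $(y+z)/2$ is within distance $1$ of $\gamma(s)$. Now (9) gives

$$
s-2\le|y-z|\le6|y+z|\le12\,(\rho(\gamma(s))+1).\qquad∎
$$

**Lemma 5.2 (Remote points lie deep in the cone).** *If $z\in\mathcal C$ and $\rho(z)>32R_1$, then $\varphi(z)\le-\rho(z)/8$.*

*Proof.* Passing through a nearest point of $K$ gives $\rho(z)\le|z|+2d(z,K)$. By (14), this forces $|z|\ge30R_1$.

For every unit vector $e$ we have $|z-D_0(1,e)|\le\sqrt2D_0+2R_1$. Squaring and using $D_0\ge2R_1$ gives $z_0+e\cdot z_\perp\ge-4R_1$. Hence $|z_\perp|\le z_0+4R_1$. If $z_0\le0$, this would give $|z|\le8R_1$. Thus $z_0>0$ and $|z|\le2z_0+4R_1$, so

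$$
2z_0-|z_\perp|\ge z_0-4R_1\ge\tfrac12|z|-6R_1\ge\tfrac3{10}|z|.
$$

The left-hand side is a $\sqrt5$-Lipschitz function of $z$. The Euclidean ball of radius $|z|/8$ about $z$ therefore lies in $K$. In particular $\rho(z)=|z|$, and Proposition 4.1(3) gives the claim. ∎

### 5.3 Double-geodesic uniform convexity

**Proposition 5.3 (Power modulus).** *There is an absolute constant $c_1>0$ such that $\mathcal C\in\mathrm{DGUC}_p(\alpha)$ whenever*

$$
\alpha\le\frac1{64}\qquad\text{and}\qquad\alpha\Big(\frac{64R_1}{D_0}\Big)^{p-1}\le c_1\delta.
\tag{15}
$$

*Proof.* Let $\gamma:[0,\ell]\to\mathcal C$ be a chord. We must show that the ball about $\gamma(s)$ of radius

$$
\Delta:=\alpha D'^{\,1-p}\ell^{p-2}s(\ell-s)
$$

lies in both $\mathcal C_1$ and $\mathcal C_0$.

Let $B(c,r)$ be one of the balls defining $\mathcal C_1$, so $2r\le5D'$. By (H1), $d(c,\gamma(s))^2\le r^2-s(\ell-s)$. Hence

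$$
r-d(c,\gamma(s))\ge\frac{s(\ell-s)}{5D'}\ge\Delta.
$$

Since $\Psi-\varphi$ is $2$-Lipschitz, it remains to show that $\Psi-\varphi\ge2\Delta$ at $\gamma(s)$.

*Long chords: $\ell>64R_1$.* One endpoint, say $\gamma(\ell)$, has $\rho\ge\ell/2$. Lemma 5.2 gives $\varphi(\gamma(\ell))\le-\ell/16$. By convexity of $\varphi$,

$$
\varphi(\gamma(s))\le\Psi(\gamma(0))-s/16.
$$

Also $\Psi(\gamma(s))\ge\Psi(\gamma(0))-b_2s$. Thus $\Psi-\varphi\ge s/32\ge2\alpha s\ge2\Delta$.

*Short chords: $\ell\le64R_1$.* By symmetry, assume $s\le\ell/2$. All functions are evaluated at $\gamma(s)$, and $c$ denotes positive absolute constants. If $\varphi>\Psi/2$, then (13) gives

$$
\log\frac1{J(s)}\le\log\sinh\Psi-\log\sinh\varphi\le(\Psi-\varphi)\coth\frac\Psi2.
$$

In all cases, therefore,

$$
\Psi-\varphi\ge\min\Big\{\frac\Psi2,\ \tanh\frac\Psi2\cdot\log\frac1{J(s)}\Big\}.
$$

By concavity of $\operatorname{arsinh}$, we have $\Psi\ge\tau\operatorname{arsinh}(\cosh b_1\rho)\ge c\tau(1+\rho)$. Hence $\tanh(\Psi/2)\ge c\tau$, and Lemma 5.1 gives $\Psi\ge c\tau s$. The function $\log(1/J)$ is concave and vanishes at $0$, so

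$$
\log\frac1{J(s)}\ge\frac{2s}\ell\log\cosh\frac\ell4\ge c\,s\min\{1,\ell\}.
$$

It follows that $\Psi-\varphi\ge c\,\delta\,s\min\{1,\ell\}$. On the other hand,

$$
\Delta\le\alpha s\,(\ell/D_0)^{p-1}\le\alpha\,(64R_1/D_0)^{p-1}\,s\min\{1,\ell\}.
$$

Condition (15) with $c_1$ small completes the proof. ∎

## 6. Sharpness on the hard family

The objective and the starting point are

$$
f:=\sqrt{1+\rho^2}-1,\qquad x_0:=(2\delta,0)\in K\cap\mathcal C.
$$

The function $f$ is smooth and geodesically convex, and its unique minimizer is $o$. By (H2), $\operatorname{Hess}f\le4\mathsf g$ everywhere. Moreover,

$$
f\ge\rho^2/3\qquad\text{on }\{\rho\le1\}.
\tag{16}
$$

For $x\ne o$, the vector $-\nabla f(x)$ is a positive multiple of $\operatorname{Log}_xo$.

The lower bound is an induction between two lemmas. The hull of a limited number of distant points stays away from $o$. From a point of such a hull, the oracle returns another distant point.

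### 6.1 Hulls of distant points

**Lemma 6.1 (Separation).** *Let $v_1,\dots,v_j\in\mathcal C$, with $0\le j\le N$ and $\rho_i:=\rho(v_i)\ge R$. Let $H$ be the closed geodesically convex hull of these points and $x_0$. Then every $x\in H$ satisfies*

$$
\rho(x)\ge\delta,\qquad\text{and}\qquad S(x)\le\tau/R\ \text{ if }\rho(x)\le R/2.
\tag{17}
$$

*Proof.* Fix $x\in H$ and put

$$
\lambda=\max_i\frac{S(v_i)}{\cosh(d(x,v_i)/10)},
$$

with $\lambda=0$ if $j=0$. By Lemma 4.2, the set $\{S\le\lambda\cosh(d(\cdot,x)/10)\}$ is closed and convex. It contains $x_0$ and all $v_i$, so it contains $x$. Thus $S(x)\le\lambda$. With (14), this gives

$$
d(x,v_i)\ge\frac{\rho_i}{20}\ \text{ for all }i\quad\Longrightarrow\quad S(x)\le4\tau e^{-b_2R}\le\frac\tau R.
\tag{18}
$$

The second assertion of (17) follows.

For the first assertion we construct a separating vector. Let $\bar v_i$ be the point of $K$ nearest to $v_i$. By (14), $d(v_i,\bar v_i)\le\rho_i/100$, so (9) gives $|\bar v_i^+|\ge0.4\rho_i$. Let $m'$ be the coordinatewise maximum of the unit vectors $\bar v_i^+/|\bar v_i^+|$, with $m'=0$ if $j=0$. Then $|m'|\le\sqrt N$. Put

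$$
m:=m'+(2\sqrt N,0),\qquad\text{so that}\qquad m\ge0,\quad|m|\le3\sqrt N.
$$

For every $y\in K$ and every $i$,

$$
m\cdot y\ \ge\ m'\cdot y^+-\sqrt N|y^-|+2\sqrt Ny_0\ \ge\ m'\cdot y^+\ \ge\ |\bar v_i^+|-|y-\bar v_i|.
\tag{19}
$$

Let $\Pi=\{z:m\cdot z\ge R/4\}$ and $B_i=B(v_i,\rho_i/20)$. We have $x_0\in\Pi$, because $m\cdot x_0\ge4\sqrt N\delta=R/3$.

Suppose that $x\in H$ lies on the boundary of some $B_i$ and in the interior of none of the balls. We claim that $x\in\Pi$. By (18), there is $y\in K$ with $d(x,y)\le2\tau$. Then $|y-\bar v_i|\le0.1\rho_i$, and (19) gives

$$
m\cdot x\ge0.3R-6\sqrt N\tau=(0.3-b_1/2)R\ge R/4.
$$

Now consider the closed set $H':=H\cap(\Pi\cup\bigcup_iB_i)$. A geodesic with endpoints in $H'$ stays in $H$. If it left $H'$, we could take a maximal open subarc outside $H'$. The endpoints of this subarc lie in $H'$ and in the interior of no $B_i$. By the claim, both lie in $\Pi$. By (11), the whole subarc lies in $\Pi$, a contradiction.

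Thus $H'$ is convex. It contains $x_0$ and all $v_i$, so $H'=H$. On $\Pi$ we have $\rho(x)\ge|x|\ge R/(12\sqrt N)=\delta$. On each $B_i$ we have $\rho\ge0.95R\ge\delta$. ∎

### 6.2 The oracle returns distant points

**Lemma 6.2 (Distant answers).** *Suppose that $x\in\mathcal C$ satisfies (17) and*

$$
\min\{1,\rho(x)\}\le\tau e^R.
\tag{20}
$$

*Then every maximizer $v$ of $\langle\operatorname{Log}_xo,\operatorname{Log}_x\cdot\rangle_x$ over $\mathcal C$ has $\rho(v)>R$.*

*Proof.* Write $a=\rho(x)$, so that $\tau\le b_1\min\{1,a\}$. Put

$$
F(z):=a^{-1}\langle\operatorname{Log}_xo,\operatorname{Log}_xz\rangle_x,\qquad\Gamma:=\max_{\mathcal C}F.
$$

Fix $z\in\mathcal C$ with $\rho(z)\le R$. We show that $F(z)<\Gamma$. Note that

$$
F(z)\le d(x,z)\le a+R.
\tag{21}
$$

*Step 1: a distant competitor in the cone.* Let $\xi=a^{-1}\operatorname{Log}_ox$, which is a Euclidean unit vector. Decompose

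$$
-\xi=\zeta+\omega,
$$

where $\zeta$ is the Euclidean projection of $-\xi$ on $K$. Then $\omega$ lies in the polar cone of $K$ and $|\omega|\le1$. Since $K\supset\mathbb R^n_+$, we have $\omega\le0$.

Let $y$ maximize $-\xi\cdot y$ over $\{y\in K:|y|=R_1\}$. Then $y\in\mathcal C$. If $\zeta\ne0$, the maximum equals $|\zeta|R_1$. In any case it is at least $-R_1/\sqrt n\ge-\tau$, because some coordinate of $\xi$ has absolute value at most $1/\sqrt n$. Hence $-\xi\cdot y\ge|\zeta|R_1-\tau$.

Applying (H1) at $o$ and at $x$ gives

$$
d(x,y)^2\ge a^2+R_1^2-2a\,\xi\cdot y,\qquad R_1^2\ge a^2+d(x,y)^2-2aF(y).
\tag{22}
$$

Adding these inequalities yields $F(y)\ge a+|\zeta|R_1-\tau>0$.

*Step 2: extension into the collar.* Continue the geodesic from $x$ through $y$ for a further length $s=\theta R_1$, to a point $y'$. The geodesic from $o$ through $y$, continued by the same length, ends at $(1+\theta)y\in K$.

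Let $\psi$ be the angle between these geodesics at $y$. By (H1), $|\operatorname{Log}_yx-\operatorname{Log}_yo|\le a$, so $\sin(\psi/2)\le\min\{1,a/R_1\}$. Now (H2) and (20) give

$$
S(y')\le\sinh d\big(y',(1+\theta)y\big)\le\sinh(3s)\sin(\psi/2)\le\tfrac12\tau e^{R+3s}.
$$

On the other hand, $G(y')\ge\frac12\tau e^{b_2(R_1-s-R)}$. Since $2R+4s\le b_2R_1$, we have $y'\in\mathcal C_0$. Also $\rho(y')\le2R_1$, so $y'\in\mathcal C$. Therefore

$$
\Gamma\ge F(y')\ge\Big(1+\frac{\theta R_1}{a+R_1}\Big)F(y)\ge a+|\zeta|R_1+\frac\theta2\min\{a,R_1\}-2\tau.
\tag{23}
$$

If $a\ge4R/\theta$, then (23) gives $\Gamma\ge a+2R-2\tau$, and (21) finishes the proof. From now on assume $a<4R/\theta$. In particular, $a+R\le R_1$.

*Step 3: base points in the curved region.* Suppose that $a>R/2$ and $S(x)>b_1$. Then $\varphi(x)\ge3s_0$, so $\operatorname{Sec}\le-k_0^2$ on $B(x,2s_0)$.

Let $\beta:[0,\ell]\to\mathcal M$ be the geodesic from $x$ to $y$, and put $\varrho=\rho\circ\beta$. By (H3),

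$$
\varrho''\ge k_1(1-\varrho'^2)\qquad\text{on }[0,s_0].
\tag{24}
$$

We claim that $\varrho'(s_0)<0$. Otherwise $(\varrho^2)''\ge2$ gives $R_1^2\ge(a-1)^2+(\ell-1)^2$. By (22), $\ell^2\ge a^2+R_1^2-2a$. Together these imply $a^2\le2a+\ell\le4AR$. This contradicts $a>R/2$ and $R>16A$.

If $\varrho'(0)\ge-\frac12$, convexity gives $\varrho'\in[-\frac12,0)$ on $[0,s_0]$, and (24) yields $\varrho'(0)\le-\frac34k_1s_0$. In either case $\varrho'(0)\le-c_*$. Hence

$$
\Gamma\ge F(y)=-\ell\varrho'(0)\ge c_*(R_1-a)\ge6R/\theta>a+R,
$$

and (21) again finishes the proof.

*Step 4: base points close to the cone.* In the remaining cases, either $a>R/2$ and $S(x)\le b_1$, or $a\le R/2$ and $S(x)\le\tau/R$ by (17). Both imply

$$
S(x)\le b_1\min\{1,a\},\qquad S(x)\min\{1,a\}\,(a+R)\le3b_1a.
\tag{25}
$$

We prove that

$$
F(z)\le(1+16b_1)a+|\zeta|R_1.
\tag{26}
$$

Since $2\tau\le2b_1a$ and $18b_1<\theta/2$, inequalities (23) and (26) give $F(z)<\Gamma$.

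Now let $\beta:[0,\ell]\to\mathcal M$ be the geodesic from $x$ to $z$. If $\ell\le a$, then (26) follows from (21). Assume $a<\ell\le a+R$.

Let $\gamma$ be the geodesic from $o$ to $x$, and put $P=e^{2u(x)}\gamma'(a)$. Then $F(z)=-\ell\,P\cdot\beta'(0)$. By (12), $S(\gamma(s))\le S(x)e^{s-a}$. Integrating (10) and using Proposition 4.1(4), we obtain

$$
|P-\xi|\le2S(x)\min\{1,a\}+2\varepsilon a.
$$

By (25) and $\varepsilon R_1\le b_1$, this gives $\ell|P-\xi|\le8b_1a$. Since $|\beta'(0)|\le1$,

$$
F(z)\le\ell\,\omega\cdot\beta'(0)+|\zeta|R_1+8b_1a.
\tag{27}
$$

It remains to bound the first term, which we may assume is positive. Since $\rho(z)\le R$ and $\rho(z)\le2\ell$, we have $S(z)\le G(z)\le2\tau e^{2b_1\ell}$. Put $s_*=(1-2b_1)\ell$. For $s\le s_*$, inequalities (12) and (25) give

$$
S(\beta(s))\le S(x)+2\tau\le3b_1\min\{1,a\}.
$$

On $[0,s_*]$, Proposition 4.1 therefore gives $e^{-2u}\ge1-b_1$ and $d(\beta(s),K)\le4b_1a$.

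Because $\omega\le0$ and $\partial u\le0$, equation (10) shows that $e^{2u}\,\omega\cdot\beta'$ is non-decreasing. Hence $\omega\cdot\beta'(s)\ge(1-b_1)\,\omega\cdot\beta'(0)$ on $[0,s_*]$. Integrating, and using that $\omega$ is polar to $K$, we get

$$
(1-b_1)(1-2b_1)\,\ell\,\omega\cdot\beta'(0)\le\omega\cdot\beta(s_*)-\omega\cdot x\le d(\beta(s_*),K)+|x|\le(1+4b_1)a.
$$

Thus $\ell\,\omega\cdot\beta'(0)\le(1+8b_1)a$. Substituting in (27) proves (26). ∎

**Proposition 6.3 (Stalling).** *On $(\mathcal M,\mathcal C,f,x_0)$, every confined hull sequence satisfies $\rho(x_t)\ge\delta$ for all $t\le N$. If $e^R\ge\sqrt N$, the same holds for every hull sequence.*

*Proof.* For a confined sequence, $\rho(x_t)\le2\delta=2\tau/b_1\le\tau e^R$. If instead $e^R\ge\sqrt N$, then $\tau e^R\ge b_1R/12\ge1$. In both cases (20) holds at every iterate.

Suppose that $t\le N$ and that $v_0,\dots,v_{t-1}$ all satisfy $\rho\ge R$. Lemma 6.1 shows that $x_t$ satisfies (17). Lemma 6.2 then gives $\rho(v_t)>R$. The claim follows by induction. ∎

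### 6.3 The lower bound

We now rescale to prescribed parameters. The parameter $\vartheta$ below sets the ratio of $R$ to the diameter.

**Theorem 6.4 (Lower bound).** *For every $p\ge2$ there are $\alpha_0,c_0\in(0,1)$ with the following property. Let $0<\alpha\le\alpha_0$ and $L\mu^2\ge12$. Suppose that an integer $T\ge1$ and a number $\vartheta\in(0,1]$ satisfy*

$$
\alpha\sqrt T\,\vartheta^{p-2}\le c_0\,\kappa D,\qquad c_0\,\kappa D\vartheta\ge1.
\tag{28}
$$

*Then $\mathcal P(p,\alpha,D,\kappa,L,\mu)$ contains an instance of dimension $O(T)$ on which every confined hull sequence satisfies*

$$
f(x_t)-f^\star\ \ge\ c_0\,\frac{\vartheta^2D^2}{\mu^2T}\qquad\text{for all }t\le T.
\tag{29}
$$

*If also $c_0\,\kappa D\vartheta\ge\log T$, then (29) holds for every hull sequence.*

*Proof.* Choose

$$
N=\max\{T,R_0^2\},\qquad R=\min\Big\{\sqrt N,\ \frac{\kappa D\vartheta}{30A}\Big\},\qquad D_0=\frac{2AR}\vartheta.
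$$

Then $N\le R_0^2T$, $N\ge R^2$ and $D_0\ge2AR$. For small $c_0$, the second condition in (28) gives $R\ge R_0$. The parameters are therefore admissible.

The second inequality in (15) becomes

$$
\alpha(32\vartheta)^{p-1}\le\frac{c_1R}{12\sqrt N}.
$$

If $R=\sqrt N$, it holds for small $\alpha_0$. Otherwise it follows from the first condition in (28) for small $c_0$. With $\alpha_0\le1/64$, Proposition 5.3 gives $\mathcal C\in\mathrm{DGUC}_p(\alpha)$.

Multiply all lengths by $\lambda=D/D'$. Condition (3) is invariant under this change, and the diameter becomes exactly $D$. Since $D'\le5D_0\le\kappa D/3$, the new curvature is at least $-9/\lambda^2\ge-\kappa^2$.

Replace $f$ by $3\lambda^2f/\mu^2$. In the new metric its Hessian is at most $12/\mu^2\le L$. By (16), it satisfies the error bound with constant $\mu$ on the initial sublevel set $\{\rho\le2\delta\}$. The instance thus belongs to $\mathcal P$.

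Neither rescaling changes the hull sequences. By Proposition 6.3 and (16), the error of a confined sequence at any time $t\le T$ is at least

$$
\frac{\lambda^2\delta^2}{\mu^2}\ge\frac1{\mu^2}\Big(\frac{D}{5D_0}\cdot\frac{R}{12\sqrt N}\Big)^2=\frac{\vartheta^2D^2}{(120A)^2\mu^2N}.
$$

This proves (29) for small $c_0$.

For the last assertion we need $e^R\ge\sqrt N$. This is immediate if $R=\sqrt N$. Otherwise $R\ge\max\{1,\log T\}/(30Ac_0)$, which is at least $\frac12\log N$ for small $c_0$. ∎

### 6.4 Matching rates

**Corollary 6.5 (Worst-case rate).** *Let $p\ge2$, $\alpha\le\alpha_0$, $L\mu^2\ge12$ and $\kappa D\ge1/c_0$. The following hold with implied constants that depend only on $p$ and $L\mu^2$.*

1. *The two-sided estimate (2) holds for $1\le T\le c_0^{2p-2}T_2$.*
2. *If $p>2$ and $T\ge T_2$, then $W(T)\lesssim LD^2\alpha^{-2/(p-1)}T^{-p/(p-1)}$.*
3. *The least $\mathcal K$ for which the inequality in (1) holds on all of $\mathcal P$ and for all $T\ge1$ satisfies $\mathcal K\asymp(\kappa D)^{2/(p-1)}$.*

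*Proof.* For the lower bound in part 1, take $\vartheta=1$ if $p=2$. If $p>2$, take

$$
\vartheta=\min\big\{1,\ (c_0^2T_1/T)^{1/(2p-4)}\big\}.
$$

Both conditions in (28) hold in the stated range of $T$. Short-step RFW produces a confined hull sequence, so (29) applies.

Up to factors depending on $p$ and $q$, the two terms in (7) agree at $T=T_2$. The second dominates for $T\le T_2$, and the first dominates for $T\ge T_2$. Together with (6), this proves the upper bounds in parts 1 and 2.

The upper bound in part 3 follows from (6). For the lower bound, take $\vartheta=1$ and $T=\lfloor c_0^2T_1\rfloor\ge1$. Comparing (29) with (1) gives $\mathcal K\gtrsim(\alpha^2T)^{1/(p-1)}\gtrsim(\kappa D)^{2/(p-1)}$. ∎

**Corollary 6.6 (No curvature-free acceleration).** *Fix $p\ge2$, $\alpha\le\alpha_0$, $D>0$, and $L,\mu$ with $L\mu^2\ge12$. For every $T\ge1$ there are $\kappa>0$ and an instance in $\mathcal P(p,\alpha,D,\kappa,L,\mu)$ on which every hull sequence satisfies*

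$$
f(x_T)-f^\star\ge\frac{c_0D^2}{\mu^2T}.
$$

*Proof.* Apply Theorem 6.4 with $\vartheta=1$ and $\kappa=\sqrt T/(c_0D)$. ∎

**Remark 6.7 (The squared-distance objective).** Proposition 6.3 uses only the gradient directions and the sublevel sets of $f$. It therefore also holds for $\rho^2/2$, which is globally strongly convex. This function satisfies (4) with $L=7$ for every $y$ and every $x$ with $\rho(x)\le1$. For $d(x,y)\le1$ this follows from (H2), and for $d(x,y)\ge1$ it follows from $\rho(y)\le\rho(x)+d(x,y)$. These pairs include all segments used by short-step RFW from $x_0$, which is the smoothness hypothesis of [13]. We do not claim a uniform smoothness constant for $\rho^2/2$ on all of $\mathcal C$.

**Remark 6.8 (Scope of the lower bound).** The instance depends on $T$. Its minimizer lies in the interior of $\mathcal C$, very close to the boundary. Estimate (2) thus describes the worst case at each horizon, rather than the asymptotics of a single trajectory. The oracle is called with the gradient at the current iterate, so Theorem 6.4 is not an information-theoretic bound for arbitrary queries. We prove no new lower bound for $T\gg T_2$. In that range the exponent $p/(p-1)$ is known to be attained by short steps for $p=2$ and for $p\ge3$ [7, 8].

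## 7. Discussion and outlook

The exponential factor in (1) can be reduced to $(\kappa D)^{2/(p-1)}$, and no further over Hadamard manifolds. The two bounds meet because they describe the same geometry. Along a chord of length $r\gg1/\kappa$, uniform convexity guarantees large feasible balls near the middle. Negative curvature makes these balls subtend very small angles at the iterate. Only the ball at distance about $1/\kappa$ is sure to be useful, and it is smaller by a factor of order $\kappa r$. Lemma 3.1 shows that this much always remains. The hard family shows that the loss can persist for the whole run.

Three features of the construction suggest further questions. First, its dimension grows with $T$, and we do not know whether a curvature-free accelerated rate holds in each fixed dimension. Second, its curvature varies, so the worst case on hyperbolic space or on the positive-definite cone may be smaller than (2). Third, it restricts the oracle direction. In Euclidean space, other directions improve the exponent [6, 15]. Whether they can also shorten the initial phase of $(\kappa D/\alpha)^2$ iterations remains open.

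## References

1. M. T. Anderson. The Dirichlet problem at infinity for manifolds of negative curvature. *J. Differential Geom.* 18 (1983).
2. B. H. Bowditch. Some results on the geometry of convex hulls in manifolds of pinched negative curvature. *Comment. Math. Helv.* 69 (1994).
3. C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815.
4. C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
5. D. Garber and E. Hazan. Faster rates for the Frank–Wolfe method over strongly-convex sets. *ICML*, 2015.
6. B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
7. J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378.
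8. J. Halbey, C. Roux and S. Pokutta. Curvature-dependent lower bounds for Frank–Wolfe. arXiv:2605.10595.
9. L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
10. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
11. T. Kerdreux, A. d'Aspremont and S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
12. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
13. B. T. Nguyen. Curvature, scaling, and complexity in Riemannian projection-free optimization. arXiv preprint, October 2026.
14. P. Petersen. *Riemannian Geometry*, third edition. Springer, 2016.
15. S. Pokutta. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.
16. D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583.
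17. M. Weber and S. Sra. Riemannian optimization via Frank–Wolfe methods. *Math. Program.* 199 (2023).
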